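# Deep ReLU Networks in Norms of Order Greater Than One: Sharp Rates and Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine in which Besov and Triebel–Lizorkin (quasi-)norms of order $s>1$ deep ReLU networks can approximate smooth functions on a cube, and at what rate. The dimension is fixed, the weights are arbitrary reals, and the size $M$ is the number of nonzero weights. We consider the spaces $B^s_{q,t}$ and $F^s_{q,t}$ which contain functions with a kink.

For $s<2$, which includes $H^s$ with $s<3/2$, exponential convergence for analytic functions persists. For $s>2$, no non-affine $C^2$ function is a limit of ReLU networks. For $s=2$ and $q<1$, convergence saturates: for every non-affine $C^\infty$ function, even for $x^2$, the best error has exact order $M^{-\gamma}$. Here $\gamma=(1/q-1/t)_+$ in $B^2_{q,t}$ and $\gamma=(1/2-1/t)_+$ in $F^2_{q,t}$. With at most $L$ layers, where $L$ exceeds a constant and $M\ge2L$, the exact order is $(L\log(M/L))^{-\gamma}$. In all these spaces we also find the exact rate for the unit ball of $W^{r,\infty}$, for integers $r>s$.

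**Keywords:** Deep neural networks, Besov spaces, Triebel–Lizorkin spaces, saturation, lower bounds

**Subject Classification:** 41A25, 41A40, 41A46, 46E35

## 1 Introduction

The realization of a neural network (NN for short) with ReLU activation is continuous and piecewise affine. Deep ReLU NNs nevertheless converge at the rates of high-order methods. Yarotsky [21] proved this in the uniform norm. Bounds in Sobolev norms are due to Gühring, Kutyniok and Petersen [7] and to Opschoor, Petersen and Schwab [10], who emulated free-knot splines, spectral methods and $hp$-finite elements; see also [11, 12]. The optimal algebraic rates in $L^p$ are known as well [22, 15, 20]. To our knowledge, all existing high-order bounds for ReLU NNs concern norms of order at most one.

A kink, however, has smoothness up to $1+1/q$ in $L^q$. Accordingly, [10, Corollary 3.3] states error bounds in Besov norms of orders below $1+1/q$, with the aim of reaching the strongest norms that the ReLU permits. These bounds come from Oswald's theorem on free-knot splines [13] and make no use of depth. The high-order results of [10] stop at order one. We ask how far the norm can be strengthened, and what depth achieves at the limit.

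Two lines of work are close to this question. It is classical that derivatives behave anomalously in $L^q$ for $q<1$; see Peetre [14] and, for Hardy spaces, Aleksandrov [1]. Recently, Li and Wang [8] proved sharp embeddings between quasi-Banach Besov spaces and variation spaces of shallow NNs. They too meet the critical smoothness two for the ReLU, and they use lacunary sums to test the fine index. Such embeddings bound networks in a Besov norm, whereas we study convergence in that norm.

### Main Results

Let $\Omega=(0,1)^d$, and let $X$ be $B^s_{q,t}(\Omega)$ or $F^s_{q,t}(\Omega)$ with $0<q<\infty$ and $0<t\le\infty$. We call $X$ *admissible* if $1<s<1+1/q$, or if $X=B^{1+1/q}_{q,\infty}(\Omega)$. This is the range of orders $s>1$ in which kinks are allowed. For admissible $X$ we set

$$
\gamma:=\begin{cases}
\infty & \text{if } s<2,\\
(1/q-1/t)_+ & \text{if } X=B^2_{q,t},\ q<1,\\
(1/2-1/t)_+ & \text{if } X=F^2_{q,t},\ q<1,\\
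0 & \text{if } s>2 \text{ or } X=B^2_{1,\infty}.
\end{cases}\tag{1.1}
$$

We show that $\gamma$ is the saturation order of ReLU NNs in $X$.

If $\gamma=0$, every non-affine $C^2$ function has positive distance from the set of all ReLU realizations (Corollary 3.2). As a consequence, the parameter range of [10, Proposition 3.2] must be restricted when the standard definition of Besov spaces is used (Remark 3.3).

If $0<\gamma<\infty$, every sufficiently smooth non-affine function is approximated at the exact rate $M^{-\gamma}$. With at most $L$ layers, $L\ge L_0$ and $M\ge2L$, the exact rate is $(L\log(M/L))^{-\gamma}$ (Theorem 6.2). This is our principal result. Accuracy $\varepsilon$ costs a deep NN of the order of $\varepsilon^{-1/\gamma}$ weights. The cost is exponential in $\varepsilon^{-1/\gamma}$ for NNs of fixed depth, and for linear finite elements on arbitrary meshes.

If $\gamma=\infty$, every uniform error bound for a function in $W^{2,\infty}$ yields a bound in $X$ (Theorem 6.3). The exponential rates of [10] for analytic and weighted Gevrey functions also extend to orders greater than one (Corollary 6.4).

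In all three cases, the exact rate for the unit ball of $W^{r,\infty}(\Omega)$, with $r>s$ an integer, is $M^{-\min\{\gamma,\,2(r-s)/d\}}$ (Theorem 6.5).

At order two, nodal interpolants need not converge (Remark 3.4). We therefore first perturb the target, by a function which is small in $X$, so that its Hessian becomes small in $L^q$. Only then do we interpolate. The perturbation is modelled on singular Riesz products [23, Chapter V], and it is carried to several variables by corrugations in the manner of Nash [9]. It is evaluated by bit extraction [3] and products of matrices indexed by digits. Such products also appear in tensor approximation [2] and in the emulation of refinable functions [4].

### Outline

Section 2 collects facts on NNs and function spaces. Section 3 contains the lower bounds. In Section 4 we emulate finite element functions on very fine meshes, and in Section 5 we construct the perturbation. Section 6 combines these results.

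### Notation

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, constants depend only on $d$, $X$ and $r$. Logarithms have base 2, and $n^{-\infty}:=0$. The third difference with step $z$ is $\Delta_z^3$. We use the cubes

$$\Omega_1=(-\tfrac18,\tfrac98)^d,\qquad \Omega_2=(-\tfrac14,\tfrac54)^d,\qquad \Omega_3=(-1,2)^d .$$

## 2 Neural Networks and Function Spaces

### 2.1 ReLU Calculus

We follow the conventions of [10, Section 2]. A NN $\Phi$ is a sequence of $L(\Phi)$ affine maps. Its realization $\mathrm R(\Phi)$ is their composition, with $\varrho(y)=\max\{0,y\}$ applied componentwise between consecutive maps. Its size $M(\Phi)$ is the number of nonzero weights and biases. We set

$$E_X(f;M,L):=\inf\{\|f-\mathrm R(\Phi)\|_X:\ M(\Phi)\le M,\ L(\Phi)\le L\},$$

and write $E_X(f;M)$ when the depth is unrestricted.

By [10, Propositions 2.2–2.5], NNs can be concatenated, and NNs of equal depth can be parallelized. The resulting size is bounded by a constant times the sum of the sizes. Carrying a real number through $L$ layers costs at most $2L$ weights. We use these operations without comment. Note that $L(\Phi)\le M(\Phi)$ unless $\mathrm R(\Phi)$ is constant.

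### 2.2 Besov and Triebel–Lizorkin Spaces

The spaces on $\mathbb R^d$ are those of [18], and the spaces on $\Omega$ are defined by restriction. For a sequence of functions on a set $D$, let

$$\|(c_j)\|_{*,D}:=\Big(\sum_j\|c_j\|_{L^q(D)}^t\Big)^{1/t}\quad\text{or}\quad \Big\|\Big(\sum_j|c_j|^t\Big)^{1/t}\Big\|_{L^q(D)}$$

in the $B$-case and the $F$-case, respectively. Both are bounded by the norm of $\ell^{\min\{q,t\}}(L^q(D))$.

Fix tensor product Daubechies wavelets of sufficiently high order, depending on $d,X,r$. Choose $C_0$ such that the support of each wavelet or scaling function of level $j$, together with its dyadic cube, has diameter less than $C_02^{-j}$. We start the expansion at a level $j_0$ with $C_02^{-j_0}\le1/8$.

Normalize the basis in $L^\infty$. Let $\lambda_ju(x)$ be the sum of the moduli of the coefficients of $u$ attached to the dyadic cube of level $j$ containing $x$. At level $j_0$ this includes the scaling coefficient. By [19, Theorem 3.5], the wavelet expansion is an isomorphism onto the corresponding sequence space, with

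$$\|u\|_{X(\mathbb R^d)}\asymp\|(2^{js}\lambda_ju)_{j\ge j_0}\|_{*,\mathbb R^d}.\tag{2.1}$$

Let $u\in C(\overline{\Omega_2})$. Keeping only the basis functions whose supports meet $\Omega$ produces an extension of $u|_\Omega$. Hence

$$\|u\|_X\lesssim\|(2^{js}\lambda_ju)\|_{*,\Omega_1},\qquad \lambda_ju(x)\lesssim\sup_{B(x,C_02^{-j})}|u-P|.\tag{2.2}$$

Here $P$ is any polynomial of degree at most $\max\{r,2\}$ if $j>j_0$, and $P=0$ if $j=j_0$.

Let $\Pi_N$ be the partial sum of the expansion over the levels $j<N$. It is the projection onto the scaling functions of level $N$. It reproduces quadratics, and near $x$ the function $\Pi_Nu$ depends only on $u$ in $B(x,C_02^{-N})$.

Finally, for $q<1$ and $v\in C^2(\mathbb R^d)$ with bounded second derivatives,

$$\|\nabla^2v\|_{L^q(\mathbb R^d)}\lesssim\|v\|_{F^2_{q,2}(\mathbb R^d)}.\tag{2.3}$$

Indeed, second derivatives map $F^2_{q,2}$ into $F^0_{q,2}$, which is the local Hardy space $h_q$ [18, Sections 2.3.8 and 2.5.8]. A bounded continuous function is dominated pointwise by its local maximal function.

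**Lemma 2.1.** *Let $1<s\le2$, $u\in X\cap C(\Omega)$, and let $D$ be measurable with $D+[0,3]z\subset\Omega$. Then $\|\Delta_z^3u\|_{L^q(D)}\lesssim|z|^s\|u\|_X$.*

*Proof.* Let $u_j$ be the part of level $j$ of an extension with norm at most $2\|u\|_X$. By (2.1) and the bounded overlap of supports,
$$\|\Delta_z^3u_j\|_{L^q}\lesssim\min\{1,2^j|z|\}^3\,2^{-js}\|u\|_X .$$
Since $u$ is continuous, $\sum_ju_j=u$ pointwise in $\Omega$. Sum these bounds, raised to the power $\min\{q,1\}$. □

## 3 Lower Bounds

We say that a continuous function *has at most $\nu$ pieces* if there are $\nu$ affine functions such that at each point it agrees with one of them.

**Proposition 3.1.** *Let $X$ be admissible with $s\ge2$, and let $f\in C^2(\overline\Omega)$ be non-affine. There is $c=c(f,X)>0$ such that every continuous $g$ with at most $\nu$ pieces satisfies*
$$\|f-g\|_X\ge c\,(1+\log\nu)^{-\gamma}.$$

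*Proof.* We may assume that $f-g\in X$.

**Step 1: $q<1$.** Let $u$ be an extension of $f-g$ with norm at most $2\|f-g\|_X$. Then
$$\Big\|\Big(\sum_{j<N}|4^j\lambda_ju|^2\Big)^{1/2}\Big\|_{L^q}\lesssim N^\gamma\|f-g\|_X .$$
For $F^2_{q,t}$ this is Hölder's inequality in $j$. In the other cases, first bound the $\ell^2$ norm by the $\ell^q$ norm. Then use Hölder's inequality if $s=2$, and sum a geometric series if $s>2$. By (2.1) and (2.3),
$$\|\nabla^2\Pi_Nu\|_{L^q}\lesssim N^\gamma\|f-g\|_X.\tag{3.1}$$

The points where two distinct pieces of $g$ agree lie on at most $\nu^2$ hyperplanes. By continuity, $g$ is affine on every ball in $\Omega$ which avoids them. Let $D_N$ be the set of points of $\Omega$ at distance more than $C_02^{-N}$ from these hyperplanes and from $\partial\Omega$. Then $|\Omega\setminus D_N|\lesssim\nu^22^{-N}$.

On $D_N$ we have $\nabla^2\Pi_Nu=\nabla^2\Pi_Nf$. Since $\Pi_N$ is local and reproduces quadratics, this differs from $\nabla^2f$ by $o(1)$ as $N\to\infty$, uniformly in $x\in D_N$ and in $g$. For $N=\lceil2\log\nu\rceil+N_0(f,X)$, the left side of (3.1) is therefore at least $\frac12\|\nabla^2f\|_{L^q(\Omega)}>0$.

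**Step 2: $X=B^2_{1,\infty}$.** Choose a unit vector $e$, an open cube $D\Subset\Omega$ and $\chi\in C_c^\infty(D)$ with $\int\chi\,\partial_e^2f\ne0$. On each line in direction $e$, the function $g$ is a linear spline. For small $\tau$, a slope jump $a$ at a point of $D$ contributes $c_0|a|\tau^2$ to the integral of $|\Delta^3_{\tau e}g|$ along the line, where $c_0=\|\Delta_1^3\varrho\|_{L^1(\mathbb R)}>0$.

On the other hand, $\tau^{-2}\Delta^3_{\tau e}f\to0$ uniformly on $D$. By Fatou's lemma and Lemma 2.1, the total variation of the measure $\partial_e^2g$ in $D$ is $\lesssim\|f-g\|_X$. Since $X\hookrightarrow L^1(\Omega)$,
$$\Big|\int\chi\,\partial_e^2f\Big|\le|\langle\partial_e^2g,\chi\rangle|+\Big|\int(f-g)\,\partial_e^2\chi\Big|\le C(\chi)\|f-g\|_X .\qquad\square$$

We pass to NNs by counting pieces, as in [17, 21].

**Corollary 3.2.** *Under the assumptions of Proposition 3.1, with some $c=c(f,X)>0$,*
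$$E_X(f;M,L)\ge c\,(L\log(M/L))^{-\gamma}\quad(M\ge2L),\qquad E_X(f;M)\ge cM^{-\gamma}\quad(M\ge1).$$

*Proof.* Let $N_\ell$ be the number of neurons in layer $\ell$ with a nonzero incoming weight, so that $\sum N_\ell\le M$. Layer $\ell$ cuts each region on which the earlier layers are affine into at most $(1+N_\ell)^d$ regions. By the inequality of arithmetic and geometric means, the realization has at most $(1+M/L)^{dL}\le e^{dM}$ pieces. □

**Remark 3.3.** In the notation of [10, Proposition 3.2], the values $q=2/5$, $q'=t'=1/2$, $s=3$, $s'=2$ satisfy the stated hypotheses. With the Besov spaces of [18], that proposition would give linear splines converging to $x^2$ in $B^2_{1/2,1/2}(0,1)$. Proposition 3.1 excludes this. Its parameter range, which [10, Corollary 3.3] inherits, must therefore be restricted. This conflict disappears if the spaces are defined by second differences, since $x^2$ then does not have smoothness 3.

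**Remark 3.4.** Let $g_h$ be the nodal interpolant of $x^2$ on a uniform mesh of $(0,1)$ of width $h$. For dyadic $h$ this is the function realized in [21]. The error is $h^2Z(x/h)$, with $Z$ the 1-periodic extension of $y(y-1)$. Since $\Delta^3_{1/2}Z\not\equiv0$, Lemma 2.1 gives $\|x^2-g_h\|_X\gtrsim h^{2-s}$ for small $h$ and $1<s\le 2$. So these NNs do not converge in any admissible space of order two.

For classes of functions there is a second obstruction. Its proof is the usual VC-dimension argument [21, 15], applied to third differences.

**Proposition 3.5.** *Let $X$ be admissible with $s\le2$, and let $r>s$ be an integer. Then*
$$\sup_{\|f\|_{W^{r,\infty}(\Omega)}\le1}E_X(f;M)\gtrsim M^{-2(r-s)/d}.$$

*Proof.* Let $\chi\in C_c^\infty((0,\frac14)^d)$ equal 1 on $Q=[\frac1{16},\frac18]^d$. Let $1/H\in\mathbb N$, $T=H^{-d}$ and $z=He_1/4$. For signs $\sigma_k$, $k\in\{0,\dots,1/H-1\}^d$, put
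$$f_\sigma=cH^r\sum_k\sigma_k\chi(\cdot/H-k).$$
For a small constant $c$ these functions lie in the unit ball. For $y\in Q$ we have $-\Delta_z^3f_\sigma(H(k+y))=cH^r\sigma_k$.

Suppose that each $f_\sigma$ is within $c'H^{r-s}$ in $X$ of the realization $g$ of a NN of size at most $M$. If $c'$ is small, Lemma 2.1 and averaging over $Q$ give $y\in Q$ such that $-\Delta_z^3g(\cdot+Hy)$ has sign $\sigma_k$ at $Hk$ for at least $9T/10$ indices $k$. This function is realized with $O(M)$ weights. A Hamming ball of radius $T/10$ has at most $2^{T/2}$ elements. Hence NNs of size $O(M)$ produce at least $2^{T/2}$ sign patterns on $T$ points.

After deleting idle neurons, such NNs have $2^{O(M\log(2M))}$ architectures. Each has VC-dimension $O(M^2)$ [6, 3]. By Sauer's lemma there are at most $(CT/M^2)^{CM^2}$ patterns when $T\ge M^2$. Taking $T$ comparable to a large multiple of $M^2$ gives a contradiction. □

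## 4 ReLU Emulation of Finite Element Functions on Fine Meshes

A function $G:[0,1)\to\mathbb R$ has *rank at most $D$* if, for each $\ell\ge0$, the space
$$\mathcal V_\ell:=\operatorname{span}\{G(2^{-\ell}(k+\cdot)):0\le k<2^\ell\}$$
of functions on $[0,1)$ has dimension at most $D$. In the next lemma, $w$ is the number of binary digits processed at once.

**Lemma 4.1.** *Let $1\le w\le N$ be integers. Each of the following maps is realized exactly by a NN of depth $O(N/w)$ and size $O(2^wN/w)$:*

1. *$y\mapsto\operatorname{dist}(y,4\mathbb Z)$ on $[-2^N,2^N]$;*
2. *$y\mapsto\lfloor y\rfloor$ on $\{|y|\le2^N:\ y-\lfloor y\rfloor\le1-\eta\}$ for any $\eta>0$, and hence on any finite subset of $[-2^N,2^N]$;*
3. *$(c,y)\mapsto cG(y)$ for $c$ in a bounded set and $y\in2^{-N}\mathbb Z\cap[0,1)$, where $G$ has rank at most $D$;*
4. *$(c,k)\mapsto ck$ for $c$ in a bounded set and integers $|k|\le2^N$.*

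*The constants depend only on $D$. In (3) and (4), the realization vanishes for $c=0$ and every real value of the second input.*

*Proof.* (1) Consider the map of $[0,1]$ which is linear on $2^w$ equal subintervals and takes the values $0,1,0,\dots$ at their endpoints. Its $p$-fold composition is the analogous map with $2^{pw}$ subintervals. Take $p=O(N/w)$ and rescale.

(2) After an integer shift, $0\le y<2^{pw}$ with $p=O(N/w)$. The leading digit in base $2^w$ is a sum of $2^w-1$ ramps, the $a$-th of which rises from 0 to 1 on $[a2^{(p-1)w}-\eta,\,a2^{(p-1)w}]$. Subtract the contribution of this digit and repeat.

(3) Extract the $\lceil N/w\rceil$ digits of $y$ in base $2^w$ successively, as in (2). For a digit $a$, the map $v\mapsto v(2^{-w}(a+\cdot))$ sends $\mathcal V_\ell$ into $\mathcal V_{\ell+w}$. In fixed bases it is a matrix $T_{\ell,a}$ with at most $D$ rows and columns. Start with $cG\in\mathcal V_0$, apply the matrices selected by the digits, and evaluate the resulting function at 0. This gives $cG(y)$.

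If $z$ is the current coordinate vector and $\hat a$ the current digit, then
$$T_{\ell,\hat a}z=\sum_{a=0}^{2^w-1}\Big[\varrho\big(T_{\ell,a}z-B|\hat a-a|\big)-\varrho\big(-T_{\ell,a}z-B|\hat a-a|\big)\Big]$$
componentwise, where $B$ bounds all entries of $T_{\ell,a}z$ that occur. This step has depth $O(1)$ and size $O(D^22^w)$. It maps $z=0$ to 0 for every real $\hat a$.

(4) Apply (3) to $G(y)=y$, which has rank at most 2, at $y=2^{-N-2}(k+2^N)$. □

Let $\mathcal S_h$ be the space of continuous, piecewise affine functions on the Freudenthal–Kuhn triangulation with nodes $h\mathbb Z^d$.

**Proposition 4.2.** *Let $1\le w\le N$ and $h=2^{-N}$. Let $\Phi$ satisfy $|\mathrm R(\Phi)(\xi)|\le2^N$ at the nodes $\xi\in\overline\Omega$. Then there is a NN $\Psi$ whose realization on $\overline\Omega$ is the function in $\mathcal S_h$ with nodal values $h^3\lfloor h^{-3}\mathrm R(\Phi)(\xi)\rfloor$, and*
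$$L(\Psi)\le L(\Phi)+CN/w,\qquad M(\Psi)\lesssim M(\Phi)+L(\Phi)+2^wN/w .$$

*Proof.* For $h=1$, the hat function at the origin is
$$\varphi(y)=\varrho\big(1-\max\{0,y_1,\dots,y_d\}+\min\{0,y_1,\dots,y_d\}\big).$$
It satisfies $\varphi(y)\le\varrho(1-|y_i|)$ for each $i$. Fix $a\in\{0,1,2,3\}^d$ and write $y=x/h-a$. The 4-periodic function $\tau(z)=\operatorname{dist}(z+1,4\mathbb Z)-1$ equals $z$ on $[-1,1]$. Therefore
$$\varphi_a(x):=\sum_{k\in\mathbb Z^d}\varphi(y-4k)=\min\Big\{\varphi(\tau(y_1),\dots,\tau(y_d)),\ \min_i\varrho\big(1-\operatorname{dist}(y_i,4\mathbb Z)\big)\Big\}.$$
Lemma 4.1(1) realizes this function exactly on $\overline\Omega$.

If $x\in\overline\Omega$ and $\varphi_a(x)>0$, the active node is $\xi=h(a+4\lfloor(y+2)/4\rfloor)\in\overline\Omega$. The fractional parts of $(y_i+2)/4$ then lie in $(\frac14,\frac34)$, so Lemma 4.1(2) computes $\xi$. Apply $\Phi$, compute $\lfloor h^{-3}\mathrm R(\Phi)(\xi)\rfloor$ by Lemma 4.1(2), and multiply by $\varphi_a(x)$ using Lemma 4.1(4).

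If $\varphi_a(x)=0$, this product vanishes, whatever the intermediate values are. Sum over $a$ and multiply by $h^3$. □

The next estimate will be useful at $s=2$ because it involves only the $L^q$ norm of the Hessian.

**Lemma 4.3.** *Let $X$ be admissible with $s\le2$, let $v\in C^3(\overline{\Omega_2})$, and let $h=2^{-N}$ with $N\ge j_0$. If $g\in\mathcal S_h$ satisfies $|v-g|\le h^3$ at the nodes in $\overline{\Omega_2}$, then*
$$\|v-g\|_X\lesssim h^{2-s}\Big(\|\nabla^2v\|_{L^q(\Omega_2)}+h\big(1+\|v\|_{C^3}\big)\Big).$$

*Proof.* Put $u=v-g$ and $\omega(x)=|\nabla^2v(x)|+h(1+\|v\|_{C^3})$. Then $\omega(y)\lesssim(1+|x-y|/h)\,\omega(x)$. The elementwise interpolation estimates give $|u|\lesssim h^2\omega$ and $|\nabla u|\lesssim h\omega$. For $j\le N$, (2.2) yields $\lambda_ju\lesssim h^22^{N-j}\omega$.

Let $j>N$. If $B(x,C_02^{-j})$ lies in one element, Taylor's theorem gives $\lambda_ju(x)\lesssim h^22^{-3(j-N)}\omega(x)$. The remaining points fill a fraction $O(2^{N-j})$ of each mesh cube, and there $\lambda_ju\lesssim2^{-j}h\omega$. Since $\omega$ varies by a bounded factor on each mesh cube,
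$$2^{js}\|\lambda_ju\|_{L^q(\Omega_1)}\lesssim h^{2-s}\|\omega\|_{L^q(\Omega_2)}\begin{cases}2^{-(N-j)(s-1)},&j\le N,\\ 2^{-(j-N)(3-s)}+2^{-(j-N)(1+1/q-s)},&j>N.\end{cases}$$
These bounds decay geometrically in $|j-N|$, unless $s=1+1/q$. In that case $X=B^s_{q,\infty}$, and boundedness suffices. Apply (2.2). □

## 5 Removing the Hessian by a Small Perturbation

In this section $s=2$ and $0<\gamma<\infty$. Thus $q<1$ and $t>q$.

Let $K=\lceil2+4/q\rceil$, and fix $\Lambda=2^b\ge K+5$ with $b\in\mathbb N$. Take the B-spline of degree $K+4$ with knots $0,1/\Lambda,\dots,(K+5)/\Lambda$, and extend it from $[0,1]$ with period 1. Let $\Xi$ be a multiple of this function, and put $\Theta=\Xi^{(K)}$ and $\theta=\Theta''$. We choose the multiple so that $\int_0^1\theta^2=1$.

The derivatives of $\Xi$ up to order $K+3$ vanish at the integers. Hence $\Theta$ is a $C^3$ spline of degree 4 which vanishes at the integers together with three derivatives. Moreover, $\theta$ is orthogonal on $(0,1)$ to all polynomials of degree at most $K+1$.

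We consider finite sums
$$U(y)=\sum_{J\ge2n}4^{-J}c_J(y)\,\Theta(2^Jy),\tag{5.1}$$
where $c_J$ is 1-periodic and constant on the dyadic intervals of length $2^{-J}$. Every such sum is in $C^3(\mathbb R)$.

**Proposition 5.1.** *For each power of two $n$, there is a function $U$ of the form (5.1) with*
$$\|(c_J)\|_{*,(0,1)}+\|1+U''\|_{L^q(0,1)}\lesssim n^{-\gamma},\qquad\|U\|_{C^3}\le2^{Cn}.\tag{5.2}$$
*Moreover, $U(y)=4^{-i(y)}V(2^{i(y)}y)$, where $V$ is 1-periodic and of rank at most $C$, and $i(y)\in\{2n,\dots,3n\}$ depends only on $\lfloor ny\rfloor$.*

*Proof.* **Step 1: a contraction in $L^q$.** Let $T_m(y)=\sum_{l=0}^{m-1}\theta(\Lambda^ly)$. On each period of $\theta(\Lambda^m\cdot)$, the function $T_m$ is a polynomial of degree at most 2. Hence $\theta(\Lambda^m\cdot)$ is orthogonal to $1$, $T_m$ and $T_m^3$. Expanding powers of $T_{m+1}=T_m+\theta(\Lambda^m\cdot)$ gives
$$\int_0^1T_m=0,\qquad\int_0^1T_m^2=m,\qquad\int_0^1T_{m+1}^4\le\int_0^1T_m^4+C(m+1).$$
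In particular $\int_0^1|T_m|^3\lesssim m^{3/2}$. For all real $z$,
$$|1+z|^q\le1+qz-\tfrac12q(1-q)z^2+C|z|^3 .$$
This follows from Taylor's theorem for $|z|\le\frac12$, and by enlarging $C$ otherwise. Since $q<1$, there are $\beta,\kappa_0\in(0,1)$ such that
$$\int_0^1|1+\beta m^{-1/2}T_m|^q\le\kappa_0\qquad\text{for all }m\ge1.\tag{5.3}$$

**Step 2: iteration.** For $1\le k\le n$ let $n_k=\lceil n/k^2\rceil$, so that $\sum n_k\le3n$. Set $m_k=n_k$ in the $F$-case and $m_k=1$ in the $B$-case. Define
$$W_k(y)=\beta m_k^{-1/2}\sum_{l=0}^{m_k-1}\Lambda^{-2l}\Theta(\Lambda^ly).$$
Then $W_k''=\beta m_k^{-1/2}T_{m_k}$ and $\|W_k'''\|_\infty\lesssim2^{bn_k}$.

Let $\mu_k$ be the step function which samples $1+W_k''$ at the left endpoints of the dyadic intervals of length $2^{-b'n_k}$. By (5.3), for a sufficiently large integer constant $b'>b$,
$$\|1+W_k''-\mu_k\|_\infty\le2^{-n_k},\qquad\int_0^1|\mu_k|^q\le\kappa:=\tfrac12(1+\kappa_0)<1 .$$
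Put $J_1=0$, $J_{k+1}=J_k+b'n_k$, $P_0=1$, and
$$P_k(y)=P_{k-1}(y)\,\mu_k(2^{J_k}y),\qquad V(y)=\sum_{k=1}^nP_{k-1}(y)\,4^{-J_k}W_k(2^{J_k}y).\tag{5.4}$$
The function $P_{k-1}$ is constant on each period of $\mu_k(2^{J_k}\cdot)$. Hence $\int_0^1|P_k|^q\le\kappa^k$. Telescoping gives
$$1+V''=P_n+\sum_{k=1}^nP_{k-1}\cdot(1+W_k''-\mu_k)(2^{J_k}\cdot).$$
We also have
$$\sum_k\kappa^{k-1}n_k^{-\gamma q}\le n^{-\gamma q}\sum_k\kappa^{k-1}k^{2\gamma q}\lesssim n^{-\gamma q}.\tag{5.5}$$
It follows that
$$\int_0^1|1+V''|^q\le\kappa^n+\sum_k\kappa^{k-1}2^{-qn_k}\lesssim n^{-\gamma q}.$$
Finally, $|\mu_k|\le2^{Cn_k}$ and $J_{n+1}\lesssim n$ imply $\|V\|_{C^3}\le2^{Cn}$.

**Step 3: the coefficients.** Let $i(y)=2n$ in the $F$-case, and $i(y)=2n+(\lfloor ny\rfloor\bmod n)$ in the $B$-case. Define $U(y)=4^{-i(y)}V(2^{i(y)}y)$.

Since $n$ is a power of two, each interval $[l/n,(l+1)/n)$ consists of whole periods of the corresponding $V(2^i\cdot)$. So $U$ has the form (5.1), $\|U\|_{C^3}\le 2^{Cn}$, and $1+U''$ has the same $L^q(0,1)$ norm as $1+V''$. The coefficients are
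$$c_J(y)=\beta m_k^{-1/2}P_{k-1}(2^{i(y)}y)\quad\text{if }J=i(y)+J_k+bl,\ \ 0\le l<m_k,$$
and zero otherwise.

In the $F$-case, the coefficients belonging to one index $k$ have $\ell^t$ norm $\beta n_k^{-\gamma}|P_{k-1}(2^{2n}y)|$. As $t>q$, we obtain
$$\|(c_J)\|_{*,(0,1)}^q\le\sum_k\kappa^{k-1}n_k^{-\gamma q},$$
and (5.5) applies.

In the $B$-case, $i$ takes each of its values on a set of measure $1/n$. Thus
$$\|c_J\|_{L^q(0,1)}^q\le\frac1n\sum_k\kappa^{k-1}\mathbf 1_{\{2n\le J-J_k<3n\}} .$$
The triangle inequality in $\ell^{t/q}$ gives $\|(c_J)\|_{*,(0,1)}^q\lesssim n^{q/t-1}=n^{-\gamma q}$. This proves (5.2).

**Step 4: the rank.** Consider the restrictions of $V$ to the dyadic intervals of length $2^{-\ell}$, rescaled to $[0,1)$. If $\ell\ge J_{n+1}$, they are polynomials of degree at most 4. Otherwise $J_k\le\ell<J_{k+1}$ for some $k$. The terms of (5.4) with index less than $k$ again restrict to such polynomials. The remaining terms add up to
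$$P_{k-1}(y)\Big[4^{-J_k}W_k(2^{J_k}y)+\mu_k(2^{J_k}y)\,Y_k(y)\Big],$$
where $Y_k$ has period $2^{-J_{k+1}}$. The factor $P_{k-1}$ is constant on each interval, and $Y_k$ has the same restriction to all of them.

In $W_k(2^{J_k}\cdot)$, the summands with $J_k+bl\ge\ell$ also have the same restriction to all intervals. The other summands are piecewise polynomials of degree at most 4 on $\Lambda$ equal subintervals. So the restrictions of $W_k(2^{J_k}\cdot)$ lie in a space of dimension at most $5\Lambda+1$.

The restriction of $\mu_k(2^{J_k}\cdot)$ is obtained from that of $W_k(2^{J_k}\cdot)$ by sampling a second derivative and adding 1. This is an affine map which does not depend on the interval. Therefore $V$ has rank at most $5\Lambda+7$. □

The next lemma is a variant of the standard estimate for sums of atoms. It carries $U$ to several variables.

**Lemma 5.2.** *Let $n\ge j_0$ and $e\in\{0,1\}^d\setminus\{0\}$. Let $a\in C^K(\overline{\Omega_2})$ satisfy $|\nabla^la|\lesssim2^{nl}$ for $0\le l\le K$. For $U$ of the form (5.1), the function $u(x)=a(x)U(e\cdot x)$ satisfies $\|u\|_X\lesssim\|(c_J)\|_{*,(0,1)}$.*

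*Proof.* Let $u_J$ be the part of $u$ coming from the $J$-th term of (5.1). Fix $x\in\Omega_1$. Let $c^*$ be the supremum of $|c_J|$ within distance $\sqrt d\,C_02^{-\min\{j,J\}}$ of $e\cdot x$. Note that $|\nabla^la|\lesssim2^{Jl/2}$.

For $j\ge J$, the third derivatives of $u_J$ on $B(x,C_02^{-j})$ are $O(2^Jc^*)$. So (2.2) gives $4^j\lambda_ju_J(x)\lesssim2^{J-j}c^*$.

For $j<J$, we use that the $J$-th term of (5.1) is the $K$-th derivative of $2^{-(K+2)J}c_J\Xi(2^J\cdot)$. Integrate by parts $K$ times in a coordinate in which $e$ has entry 1. This gives
$$4^j\lambda_ju_J(x)\lesssim2^{-KJ}\max\{2^j,2^{J/2}\}^Kc^*\le2^{-(J-j)K/2}c^* .$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and set $\tilde c_J=(\mathcal M|c_J|^{q/2})^{2/q}$. Since $c_J$ is constant on intervals of length $2^{-J}$, we have $c^*\lesssim2^{2(J-j)_+/q}\,\tilde c_J(e\cdot x)$. Because $K/2\ge1+2/q$,
$$4^j\lambda_ju(x)\lesssim\sum_J2^{-|j-J|}\,\tilde c_J(e\cdot x).$$
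Convolution with $(2^{-|j|})$ is bounded for $\|\cdot\|_*$. The image of Lebesgue measure on $\Omega_1$ under $x\mapsto e\cdot x\bmod1$ has bounded density. Hence (2.2) gives $\|u\|_X\lesssim\|(\tilde c_J)\|_{*,(0,1)}$.

To conclude, use the boundedness of $\mathcal M$ on $L^2$ of the torus in the $B$-case. In the $F$-case use its boundedness on $L^2(\ell^{2t/q})$, which is the Fefferman–Stein inequality [5]. □

## 6 Approximation Rates

We first show that approximate samples on a coarse grid suffice to build an approximation in $X$.

**Proposition 6.1.** *Let $X$ be admissible with $\gamma>0$, and let $r>s$ be an integer. There is a constant $m_0$ with the following property. Let $m_0\le m\le n$ and $1\le w\le n$ be integers, and let $H=2^{-m}$. Suppose that $\|f\|_{W^{r,\infty}(\Omega_3)}\le1$ and that $|f-\mathrm R(\Phi)|\le H^r$ on $H\mathbb Z^d\cap\Omega_3$. Then there is a NN $\Psi$ with*
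$$\|f-\mathrm R(\Psi)\|_X\lesssim H^{r-s}+n^{-\gamma},$$
$$L(\Psi)\le L(\Phi)+Cn/w,\qquad M(\Psi)\lesssim M(\Phi)+L(\Phi)+2^wn/w .$$
*On $\overline\Omega$, its realization agrees with a function in $\mathcal S_h$ for some $h\ge2^{-Cn}$.*

*Proof.* Increasing $n$ by at most a factor 2, we assume that it is a power of two. Let $K=\lceil2+4/q\rceil$.

**Step 1: a smooth spline.** Put $p=\max\{r,K+2\}+1$. Let $\phi$ be a compactly supported $C^{p-1}$ tensor product spline of degree $p$ with integer knots, such that $\sum_kP(k)\phi(\cdot-k)=P$ for all polynomials of degree less than $r$ [16]. On $\overline{\Omega_2}$ define
$$S(x)=\sum_k\mathrm R(\Phi)(Hk)\,\phi(x/H-k).$$
For $m_0\ge j_0$ large, only samples in $\Omega_3$ occur. Near a given point, these samples differ by $O(H^r)$ from the Taylor polynomial of $f$ of degree $r-1$. Hence, on $\Omega_2$,
$$|\nabla^l(f-S)|\lesssim H^{r-l}\quad(l\le r),\qquad|\nabla^lS|\lesssim H^{-(l-r)_+}\quad(l<p).\tag{6.1}$$
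Thus $\lambda_j(f-S)\lesssim\min\{H^r,2^{-jr}\}$, and (2.2) gives $\|f-S\|_X\lesssim H^{r-s}$.

**Step 2: the perturbation.** If $s<2$, put $v=S$.

If $s=2$, let $\mathcal E$ consist of the unit vectors $e_i$ and the vectors $e_i+e_j$ with $i<j$. Then $\nabla^2S=\sum_{e\in\mathcal E}a_e\,ee^\top$, where
$$a_{e_i+e_j}=\partial_i\partial_jS,\qquad a_{e_i}=\partial_i^2S-\sum_{j\ne i}\partial_i\partial_jS .$$
By (6.1), $|\nabla^la_e|\lesssim2^{nl}$ for $l\le K$. With $U$ from Proposition 5.1, define
$$v(x)=S(x)+\sum_{e\in\mathcal E}a_e(x)\,U(e\cdot x).$$
Lemma 5.2 gives $\|v-S\|_X\lesssim n^{-\gamma}$. Furthermore,
$$|\nabla^2v(x)|\lesssim\sum_{e\in\mathcal E}\big(|1+U''|+2^n|U'|+4^n|U|\big)(e\cdot x).$$
Since $\|c_J\|_{L^q(0,1)}\lesssim1$ and $J\ge2n$ in (5.1), we have $\|U'\|_{L^q(0,1)}\lesssim2^{-2n}$ and $\|U\|_{L^q(0,1)}\lesssim2^{-4n}$. Therefore $\|\nabla^2v\|_{L^q(\Omega_2)}\lesssim n^{-\gamma}$.

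**Step 3: interpolation.** In both cases $\|v\|_{C^3}\le2^{Cn}$. Take $h=2^{-N}$, with $N$ a sufficiently large constant multiple of $n$. Let $g\in\mathcal S_h$ have the nodal values $h^3\lfloor h^{-3}v(\xi)\rfloor$ on $\overline{\Omega_2}$. Lemma 4.3 bounds $\|v-g\|_X$ by $CH^{r-s}$ if $s<2$, and by $Cn^{-\gamma}$ if $s=2$.

**Step 4: the network.** By Proposition 4.2, it suffices to compute $v(\xi)$ exactly at the nodes $\xi\in h\mathbb Z^d\cap\overline\Omega$. Compute $k=\lfloor\xi/H\rfloor$ and $z=\xi/H-k$ by Lemma 4.1(2). The values $S(\xi)$ and $a_e(\xi)$ are polynomials of bounded degree in $z$. Their coefficients are fixed linear combinations of boundedly many values $\mathrm R(\Phi)(H(k+l))$, which parallel copies of $\Phi$ provide. Since $2^Nz$ has integer entries, a bounded number of applications of Lemma 4.1(4) evaluates these polynomials.

For $s=2$ it remains to multiply $c=a_e(\xi)$ by $U(y)$, where $y=e\cdot\xi\in2^{-N}\mathbb Z\cap[0,2]$. Compute $\lfloor ny\rfloor$. The integers $2^{i(y)}$ and $4^{3n-i(y)}$ are functions of this number, realized by NNs of depth 2 and size $O(n)$. Next compute $2^{i(y)}y$ and its fractional part $y'\in2^{-N}\mathbb Z$. Lemma 4.1(3) yields $cV(y')$. One more multiplication gives
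$$cU(y)=4^{-3n}\cdot4^{3n-i(y)}\cdot cV(y').$$
We have used Lemma 4.1 a bounded number of times, each time with $O(n)$ digits. Since $n\le2^wn/w$, the bounds on depth and size follow. □

To apply the proposition to functions on $\Omega$, we extend them by reflection. For $1\le i\le r$, let $\tau_i(y)$ equal $-y/i$ for $y<0$, $y$ on $[0,1]$, and $1-(y-1)/i$ for $y>1$. Choose $\alpha_i$ with $\sum_i\alpha_i(-1/i)^l=1$ for $0\le l<r$, and set
$$\mathsf Ef(x)=\sum_{i\in\{1,\dots,r\}^d}\alpha_{i_1}\cdots\alpha_{i_d}\,f(\tau_{i_1}(x_1),\dots,\tau_{i_d}(x_d)),\qquad x\in\Omega_3 .$$
This classical extension operator is bounded in $L^\infty$ and in $W^{r,\infty}$. As the $\tau_i$ are piecewise affine, $\mathsf E\,\mathrm R(\Phi)$ is realized with depth $L(\Phi)+O(1)$ and size $O(1+M(\Phi))$.

### 6.1 Saturation at Order Two

**Theorem 6.2.** *Let $X$ be admissible with $0<\gamma<\infty$, and let $r\ge2+d\gamma$ be an integer. There is $L_0=L_0(d,X,r)$, with $L_0=2$ for $d=1$, such that every non-affine $f\in W^{r,\infty}(\Omega)$ satisfies*
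$$E_X(f;M,L)\asymp\big(L\log(M/L)\big)^{-\gamma}\quad(L\ge L_0,\ M\ge2L),\qquad E_X(f;M)\asymp M^{-\gamma}.$$
*The best error among continuous functions with at most $\nu\ge2$ pieces is $\asymp(\log\nu)^{-\gamma}$. The constants in these estimates may depend on $f$.*

*Proof.* Since $r\ge3$, we have $f\in C^2(\overline\Omega)$. The lower bounds are Proposition 3.1 and Corollary 3.2.

For the upper bounds, normalize $\mathsf Ef$ in $W^{r,\infty}(\Omega_3)$. For large $n$, take $m=\lceil(\log n)/d\rceil$ and $H=2^{-m}$. Then $H^{r-2}\le n^{-\gamma}$, and $H\mathbb Z^d\cap\Omega_3$ has $O(n)$ points. Some linear functional separates these points. Composing it with a univariate linear spline gives a NN of depth 2 and size $O(n)$ which interpolates $\mathsf Ef$ there.

For $1\le w\le n$, Proposition 6.1 now yields error $O(n^{-\gamma})$, with depth at most $C_1n/w$ and size at most $C_12^wn/w$. Choose
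$$w=\lfloor\log(M/L)\rfloor,\qquad n=w\lfloor L/C_1\rfloor .$$
For $L_0$ large, this proves the first estimate. The second follows with $L=\lfloor M/2\rfloor$.

On $\overline\Omega$ the approximant has at most $2^{Cn}$ pieces, which proves the last estimate. For $d=1$ it is therefore also realized with depth 2 and size $O(2^{Cn})$ [10, Lemma 3.1]. This covers the remaining depths. Bounded values of $M$ and $\nu$ are absorbed in the constants. □

### 6.2 Exponential Convergence Below Order Two

**Theorem 6.3.** *Let $X$ be admissible with $s<2$, let $r\ge2$ be an integer, and let $\|f\|_{W^{r,\infty}(\Omega)}\le1$. If $\|f-\mathrm R(\Phi)\|_{L^\infty(\Omega)}\le\varepsilon$ with $0<\varepsilon\le\frac12$, then there is a NN $\Psi$ with*
$$\|f-\mathrm R(\Psi)\|_X\lesssim\varepsilon^{1-s/r},\qquad L(\Psi)\le L(\Phi)+C\log(1/\varepsilon),\qquad M(\Psi)\lesssim M(\Phi)+\log(1/\varepsilon).$$

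*Proof.* Divide $\mathsf Ef$ and $\mathsf E\,\mathrm R(\Phi)$ by a suitable constant. Apply Proposition 6.1 with $m=n=\lfloor\log(1/\varepsilon)/r\rfloor$ and $w=1$. If $m<m_0$, the zero network suffices. □

The weighted Gevrey classes $\mathcal G_\beta^{2,\delta}$ below are those of [10, Section 5.4].

**Corollary 6.4.** *In each of the following cases there are $b,C>0$, depending also on $f$, such that the bound holds for all $M\ge1$.*

1. *If $f$ is analytic on $\overline\Omega$ and $X$ is admissible with $s<2$, then $E_X(f;M)\le C\exp(-bM^{1/(d+1)})$.*
2. *If $d=1$, $\delta\ge1$, $0<\beta<1$, $f\in\mathcal G_\beta^{2,\delta}(0,1)$ and $1<s<\min\{\frac32,2-\beta\}$, then $E_{H^s}(f;M)\le C\exp(-bM^{1/(2\delta+1)})$.*

*Proof.* (1) By [12], a bound of this form holds in $L^\infty(\Omega)$. Apply Theorem 6.3 with $r=2$.

(2) By definition $x^\beta f''\in L^2(0,1)$. Let $I_h$ denote nodal interpolation in $\mathcal S_h$. Hardy's inequality on the first element and Poincaré's inequality on the others give $\|f-I_hf\|_{H^1}\le Ch^{1-\beta}$. For $g\in\mathcal S_h$ and $1<s<\frac32$, the standard inverse inequality reads $\|g\|_{H^s}\lesssim h^{1-s}\|g\|_{H^1}$. Telescoping over dyadic meshes yields $\|f-I_hf\|_{H^s}\le Ch^{2-\beta-s}$.

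By [10, Theorem 5.12], for $h=2^{-N}$ there is a NN of size $O(N^{2\delta+1})$ with error $O(h^3)$ in $H^1$, and hence in $L^\infty$. For large $N$, Proposition 4.2 with $w=1$ converts it into a NN of comparable size. This NN realizes some $g\in\mathcal S_h$ with nodal errors $O(h^3)$. The inverse inequality gives $\|I_hf-g\|_{H^s}\le Ch^{3-s}$. □

### 6.3 Functions of Finite Smoothness

**Theorem 6.5.** *For every admissible $X$ and every integer $r>s$,*
$$\sup_{\|f\|_{W^{r,\infty}(\Omega)}\le1}E_X(f;M)\asymp M^{-\min\{\gamma,\ 2(r-s)/d\}}.$$
*If $t<\infty$, ReLU realizations are dense in $X$ if and only if $\gamma>0$.*

*Proof.* The lower bound follows from Corollary 3.2 and Proposition 3.5. If $\gamma=0$, the zero network gives the upper bound.

Let $\gamma>0$. By [15, Theorem 1], NNs of width $25d+31$ and depth $O(M)$ approximate the unit ball of $W^{r,\infty}(\Omega)$ uniformly with error $O(M^{-2r/d})$. Their size is $O(M)$. After extension and normalization, apply Proposition 6.1 with $H\asymp M^{-2/d}$, $n=M$ and $w=1$. The result has size $O(M)$ and error $O(M^{-2(r-s)/d}+M^{-\gamma})$.

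The last assertion follows from this bound, from Corollary 3.2, and from the density of $C^\infty(\overline\Omega)$ in $X$ for $t<\infty$. □

## 7 Conclusions and Further Directions

The limit of ReLU approximation in the Besov and Triebel–Lizorkin scales is the order $\min\{2,1+1/q\}$. Below it, deep NNs retain the behaviour of high-order methods established in [10]. At order two with $q<1$, their piecewise affine nature determines the rate for every smooth non-affine target. The error is then governed by the number of scales that a NN can resolve, which is of the order $L\log(M/L)$.

Our constructions use very large weights, and the constants depend on the dimension. For $d\ge2$, the upper bound of Theorem 6.2 is proved only for depth at least $L_0$. We have not determined the rates for targets in Besov classes of low integrability, such as those of [10, Theorem 5.4]. These would require an adaptive version of Proposition 6.1.
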